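# SHARP COMPARISONS WITH THE BALL IN TWO FINITE-FUEL GAMBLING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A Brownian particle in $N$-space must be kept off an obstacle forever. You may push it in any direction, but the total length of your pushes cannot exceed $b$, your fuel. Heath and Sudderth ([11], Example 2) solved this problem for a ball of radius $r$ in dimension $N\ge3$: the fuel multiplies the probability of failure by $e^{-(N-2)b/r}$. What is the fuel worth when the obstacle has some other shape?

We show that their example is the worst case. Against any compact obstacle with the same Newtonian capacity as the ball, a gambler who starts far away can reduce the probability of failure by at least the same factor. The gambler does strictly better unless the obstacle, seen from outside, is a ball up to a polar set. Moreover, from every starting point the optimal probability of failure is at most $e^{-(N-2)(b-r)/r}$, and this too is sharp.

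There is a similar principle when the particle is to be kept in a bounded open set, $N\ge2$, for as long as possible. For every amount of fuel, the ball centered at the starting point gives the smallest optimal expected lifetime among sets of given harmonic radius at that point. As $b\to\infty$, the time bought by a unit of fuel is *smallest* for the ball among sets of given principal eigenvalue, and *largest* for the ball among sets of given volume.

The last two statements together refine the Faber–Krahn inequality. Their proofs use neither rearrangement nor the isoperimetric inequality, and volume enters only through an Alexandroff–Bakelman–Pucci contact-set argument. In this sense they answer a question of Cabré ([7], Open Problem 1), who asked for a proof of Faber–Krahn by that method.

Explicit solutions of finite-fuel problems, such as those in [5] and [11], typically rest on a reduction to one space variable. Multidimensional work such as [8] describes optimal controls but does not compare shapes. Lu and Steinerberger [13] compare shapes of equal volume for the different problem in which the drift, rather than the fuel, is bounded. The closest analytic results are the monotonicity formulas of Agostiniani and Mazzieri [1] and the bound on analytic content of Gardiner, Ghergu and Sjödin [9]. They are discussed in Sections 4 and 7. Standard potential theory is used as found in [3].

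Sections 2 and 3 contain the tools. Sections 4 and 5 treat obstacles, Sections 6 and 7 treat containers, and Section 8 shows that the bounds are attained.

## 2. Two finite-fuel problems.

Let $B$ be standard Brownian motion in $R^N$, starting at $x$ under $P_x$, with its augmented filtration. A *control* is an adapted, right-continuous process $f$ of finite variation, with $f_{0-}=0$. Its total variation on $[0,t]$ is written $|f|_t$, and $f$ is *available with fuel $b$* if $|f|_\infty\le b$. Unlike [11], we allow a jump at time $0$, so that every starting point makes sense.

Given an open set $G$, put
$$X=B+f,\qquad \tau_f=\inf\{t\ge0: X_t\notin G\},$$
and let $\tau$ be the corresponding time for $f=0$. Two payoffs are considered.

* In the *obstacle problem*, $N\ge3$, $G$ is the complement of a compact set $K$, and the payoff is the indicator of $[\tau_f=\infty]$.
* In the *container problem*, $N\ge2$, $G$ is a nonempty bounded open set $D$, and the payoff is $\tau_f$.

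Let $U(x,b)$ be the supremum of the expected payoff over controls available with fuel $b$. Write $w=1-U$ in the first problem and $T=U$ in the second.

As in the examples of [11], our strategies divide the fuel into small pieces and use them only at the boundary. Fix $\epsilon>0$ and let $v_0=U(\cdot,0)$. For $y\notin G$ and $x\in R^N$, define recursively
$$
\begin{aligned}
m_k(y)&=\sup\{v_l(z):\ 0\le l<k,\ z\in G,\ |z-y|<(k-l)\epsilon\},\\
v_k(x)&=v_0(x)+E_x[m_k(B_\tau);\ \tau<\infty],
\end{aligned}\tag{1}
$$
where $\sup\emptyset=0$. Each $m_k$ is bounded and lower semicontinuous. Thus $v_k-v_0$ is harmonic in $G$, and $v_k=m_k$ off $G$. In $G$ we have $\Delta v_k=0$ for the obstacle problem and $\Delta v_k=-2$ for the container problem.

**Lemma 1:** (i) $0\le v_k(x)\le U(x,k\epsilon)$.

(ii) $v_{k+i}(x)\ge v_k(y)$ whenever $x,y\in R^N$ and $|x-y|<i\epsilon$. In particular, $v_{k+1}\ge v_k$.

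**Proof:** Both parts are proved by induction on $k$.

(i) Each $v_l$ is continuous in $G$, so $z$ in (1) may be restricted to a countable dense set. Let $\eta>0$ and let the particle drift until $\tau$. If $\tau<\infty$ and $m_k(B_\tau)>0$, choose the first admissible pair $(l,z)$ with $v_l(z)>m_k(B_\tau)-\eta$. Jump to $z$ and continue with a control which uses fuel at most $l\epsilon$ and earns at least $v_l(z)-\eta$. The total fuel is at most $k\epsilon$. By the strong Markov property, the expected payoff is at least $v_k(x)-2\eta$.

(ii) Suppose first that $y\notin G$. Each pair $(l,z)$ admissible for $m_k(y)$ has $l<k$ and $|z-x|<(k+i-l)\epsilon$. Hence $v_l(z)\le v_{k+i}(x)$ by induction. Next, if $y\in G$ and $x\notin G$, then $(k,y)$ is admissible for $m_{k+i}(x)$.

Finally, let $x,y\in G$, and let $\sigma$ be the first time that $B$ or $B+y-x$ leaves $G$. The two particles earn the same payoff before $\sigma$, so
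$$v_{k+i}(x)-v_k(y)=E_x[v_{k+i}(B_\sigma)-v_k(B_\sigma+y-x);\ \sigma<\infty].$$
This is nonnegative by the first two cases. $\square$

The next lemma bounds what any control can achieve.

**Lemma 2:** Let $\varphi$ be $L$-Lipschitz on $R^N$ and $C^2$ in $G$, with $\Delta\varphi$ bounded in $G$. For every control $f$, almost surely for all finite $t\le\tau_f$,
$$\varphi(X_t)\ge\varphi(x)+\int_0^t\nabla\varphi(X_\theta)\cdot dB_\theta+\tfrac12\int_0^t\Delta\varphi(X_\theta)\,d\theta-L|f|_t .$$

**Proof:** Let $Y_t$ be the left side minus the right side, stopped at $\tau_f$. Then $Y$ is right-continuous with left limits, $Y_0\ge0$, and the jumps of $Y$ are nonnegative. Let $\sigma=\inf\{t:Y_t<0\}$. On $[\sigma<\infty]$ we have $Y_\sigma\ge0$, so $\sigma<\tau_f$ and $X_\sigma\in G$. For a positive time after $\sigma$, the process $X$ stays in a closed ball contained in $G$. Itô's formula shows that $Y$ is nondecreasing during that time, contrary to the definition of $\sigma$. $\square$

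Suppose $\varphi$ is $L$-Lipschitz on $D$ and $\Delta\varphi=N$ there. Extend it to $R^N$ with the same Lipschitz constant and the same bounds. Taking expectations at $t\wedge\tau_f$ and letting $t\to\infty$ gives
$$T(x,b)\le\frac2N\Big(Lb+\sup_D\varphi-\varphi(x)\Big).\tag{2}$$
The choice $\varphi=|x|^2/2$ on $D$ shows that $T(\cdot,b)$ is bounded.

In either problem, then, the functions $v_k$ with $k\epsilon\le b$ are bounded uniformly in $k$ and $\epsilon$. So are their second derivatives near any compact $F\subset G$. By Lemma 1(ii) and Taylor's formula, there is a constant $M$, independent of $k$ and $\epsilon$, such that
$$v_{k+1}-v_k\ge\epsilon|\nabla v_k|-M\epsilon^2\quad\text{on }F\tag{3}$$
for all small $\epsilon$ and $k\epsilon\le b$.

## 3. A subharmonicity lemma.

Consider smooth positive functions $s$ on an open subset of $R^N$ which satisfy
$$s\,\Delta s=(N-1)|\nabla s|^2.\tag{4}$$
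This means that $s^{2-N}$ is harmonic if $N\ge3$, and that $\log s$ is harmonic if $N=2$.

**Lemma 3:** If $s$ satisfies (4), $h$ is harmonic, and $c$ is a constant, then
$$\Psi(x)=s\,\big|\nabla h+c\,s^{-N}x\big|$$
is subharmonic.

For $c=0$ and $N\ge 3$, this also follows from the theorem of Stein and Weiss [15] that $|\nabla h|^{(N-2)/(N-1)}$ is subharmonic. The additional term is needed for containers.

**Proof:** Put $p=\nabla\log s$, $q=cs^{-N}$, $H=\nabla^2h$ and $Y=\nabla h+qx$. The sub-mean-value inequality is trivial at zeros of $Y$, so assume $Y\ne0$. Let $e=Y/|Y|$ and $\Pi=I-ee^{\top}$. Matrices carry the Hilbert–Schmidt inner product.

By (4), $\operatorname{div}p=(N-2)|p|^2$. Hence $\nabla q=-Nqp$ and $\Delta q=2Nq|p|^2$. The Jacobian matrix and Laplacian of $Y$ are
$$Y'=H+qI-Nq\,xp^{\top},\qquad \Delta Y=2Nq(|p|^2x-p).$$
It follows that
$$s^{-1}\Delta(sY)=\Delta Y+2Y'p+(N-1)|p|^2Y=2Hp-2(N-1)qp+(N-1)|p|^2Y.$$
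The formula $\Delta|V|=e\cdot\Delta V+|\Pi V'|^2/|V|$, with $V=sY$, now gives
$$s^{-1}\Delta\Psi=2e\cdot Hp-2(N-1)q\,p\cdot e+(N-1)|p|^2|Y|+|\Pi Y'|^2/|Y|.$$

Let $A=(p\cdot e)I-pe^{\top}$. Then $\Pi A=A$, $Ap=0$ and $\operatorname{tr}A=(N-1)\,p\cdot e$. Since $H$ is symmetric with trace zero,
$$\langle A,\Pi Y'\rangle=\langle A,Y'\rangle=-e\cdot Hp+(N-1)q\,p\cdot e.$$
Also $|A|^2=(N-1)|p|^2-(N-2)|\Pi p|^2$. Completing the square,
$$s^{-1}\Delta\Psi=\frac{\big|\Pi Y'-|Y|A\big|^2}{|Y|}+(N-2)|Y|\,|\Pi p|^2\ \ge 0.\tag{5}$$
$\square$

## 4. Avoiding an obstacle.

In this section and the next, $N\ge3$ and $K$ is a compact set of positive capacity. Let $u(x)=w(x,0)$ be the probability that the uncontrolled particle meets $K$. The *capacity radius* $r$ is the radius of a ball with the same capacity as $K$. Equivalently, $u(x)\sim(r/|x|)^{N-2}$ as $|x|\to\infty$. Put
$$\psi=u^{1/(N-2)},\qquad d(x,y)=\inf_\zeta\int_\zeta\psi(z)\,|dz|,$$
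where the infimum is over polygonal paths in $R^N$ from $x$ to $y$.

A gambler can jump from $x$ to $y$ at cost $|x-y|$. The first theorem says that the benefit of that jump can be had for any price above the smaller number $d(x,y)$.

**Theorem 1:** If $d(x,y)<b$, then $w(x,b)\le u(y)$.

**Theorem 2:** For every $b\ge0$,

(i) $\displaystyle\limsup_{|x|\to\infty}\ \frac{w(x,b)}{w(x,0)}\le e^{-(N-2)b/r}$,

(ii) $w(x,b)\le e^{-(N-2)(b-r)/r}$ for every $x\in R^N$.

The metric $\psi\,|dz|$ is the one used in [1] to study the level sets of $u$. For smooth $K$, the formal derivative of (i) at $b=0$ is
$$\int_{\partial K}|\nabla u|^2\ge(N-2)^2\,|S^{N-1}|\,r^{N-3}.$$
This inequality follows from [1]. It is also an infinitesimal case of the Brunn–Minkowski inequality for capacity, due to Borell [6] for convex sets and to Akman [2] for compact sets. Those results concern potentials which are constant on $\partial K$. For $b>0$, the function $w(\cdot,b)$ generally is not.

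**Proof of Theorem 1:** Let $K_\delta$ be the closed $\delta$-neighborhood of $K$ and $u_\delta$ its hitting probability. Since $K_\delta$ is a union of closed balls, $u_\delta$ is continuous on $R^N$. The range of $B$ is closed by transience, so $u_\delta\downarrow u$ everywhere as $\delta\downarrow0$. The function $s=u_\delta^{-1/(N-2)}$ equals $1$ on $K_\delta$ and satisfies (4) elsewhere.

Take $\epsilon=b/n$ and $w_k=1-v_k$. Each $w_k$ is harmonic off $K$, and $0\le w_k\le u$. Hence $s|\nabla w_k|=O(|x|^{2-N})$ at infinity. By Lemma 3, the function
$$\epsilon s|\nabla w_k|-(w_k-w_{k+1})-M\epsilon^2u_\delta$$
is subharmonic off $K_\delta$. It vanishes at infinity, and it is nonpositive on $\partial K_\delta$ by (3) with $F=\partial K_\delta$. So, for large $n$ and $k<n$,
$$w_k-w_{k+1}\ge\epsilon s|\nabla w_k|-M\epsilon^2u_\delta\quad\text{off }K_\delta.\tag{6}$$

We may assume $x\neq y$. Choose a path $\zeta$ from $y$ to $x$, and then $\delta$, so that $\int_\zeta s^{-1}|dz|=\alpha b$ with $\alpha<1$. Parametrize $\zeta$ on $[0,b]$ with speed $\alpha s(\zeta(t))$, and put $x_k=\zeta(k\epsilon)$. For large $n$, uniform continuity gives
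$$|x_k-x_{k+1}|<\epsilon s(x_{k+1})\qquad(0\le k<n).$$

If $x_{k+1}\in K_\delta$, Lemma 1(ii) gives $w_{k+1}(x_{k+1})\le w_k(x_k)$. Otherwise (6) and Taylor's formula give
$$w_{k+1}(x_{k+1})\le w_k(x_k)+M'\epsilon^2,$$
with $M'$ independent of $k$ and $n$. Adding these inequalities,
$$w(x,b)\le w_n(x)\le u(y)+M'b\epsilon .$$
Let $n\to\infty$. $\square$

**Proof of Theorem 2:** (i) Let $0<b'<b$. Since $\psi(z)\sim r/|z|$, the integral of $\psi$ over the segment from $x$ to $y=e^{b'/r}x$ tends to $b'$ as $|x|\to\infty$. Also $u(y)/u(x)\to e^{-(N-2)b'/r}$. Apply Theorem 1 and let $b'\uparrow b$.

(ii) We may assume $b>r$. Let $0<t<1$. By the strong Markov property, the hitting probability of a compact subset of $\{\psi>t\}$ is at most $t^{2-N}u$. Its capacity radius is therefore at most $r/t$. Balls minimize capacity for given volume ([12], Theorem 11.17), so the volume of $\{\psi>t\}$ is at most that of a ball of radius $r/t$.

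For a unit vector $\theta$, let $\ell_t(\theta)$ be the linear measure of $\{\rho>0:\psi(x+\rho\theta)>t\}$. The integral of $N\rho^{N-1}$ over this set is at least $\ell_t(\theta)^N$. Thus the average of $\ell_t^N$ over $\theta$ is at most $(r/t)^N$, and the average of $\ell_t$ is at most $r/t$.

Choose $\eta$ with $e^{-(b-r)/r}<\eta<1$. The quantity
$$\int_0^\infty(\psi\,1_{\{\psi>\eta\}})(x+\rho\theta)\,d\rho=\eta\,\ell_\eta(\theta)+\int_\eta^1\ell_t(\theta)\,dt$$
has average at most $r+r\log(1/\eta)<b$. Fix a direction for which it is less than $b$, and let $\rho_0=\inf\{\rho\ge0:\psi(x+\rho\theta)\le\eta\}$.

At or arbitrarily little beyond $x+\rho_0\theta$, the ray contains points $y$ with $\psi(y)\le\eta$. Since $\psi\le1$, one of them has $d(x,y)<b$. Theorem 1 gives $w(x,b)\le\eta^{N-2}$. Let $\eta\downarrow e^{-(b-r)/r}$. $\square$

## 5. When is an obstacle as bad as a ball?

**Theorem 3:** Let $b>0$. Equality holds in Theorem 2(i) if and only if $K$ contains a sphere and the part of $K$ outside that sphere is polar.

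**Proof:** Sufficiency follows from the lower bound for a sphere in Example 1 below.

For necessity, put $\kappa=(N-2)/r$ and $s_0=1/\psi$. Fix $\rho$ so large that $K_1\subset\{|x|<\rho/2\}$. Let $[g]$ denote $\rho^{N-2}$ times the average of $g$ over $\{|x|=\rho\}$.

Suppose $g$ is continuous and subharmonic for $|x|>\rho/2$ and $|x|^{N-2}g(x)$ has a finite limit at infinity. Comparison with the solution of the exterior Dirichlet problem shows that $[g]$ is at least this limit, with equality exactly when $g$ is harmonic for $|x|>\rho$. Now let $h$ be harmonic for $|x|>\rho/2$, with $0\le h\le u$. Then $|x|^{N-2}s_0|\nabla h|\to\kappa[h]$, so Lemma 3 gives
$$[s_0|\nabla h|]\ge\kappa[h].\tag{7}$$

We claim that equality in Theorem 2(i) forces equality in (7) for $h=u$. Suppose not. By Harnack's inequality and the gradient estimate, $|\nabla(u-h)|$ is bounded on $\{|x|=\rho\}$ by a constant times $[u-h]$. So there is an $\eta>0$ such that (7) holds with $\kappa+\eta$ in place of $\kappa$ whenever $[h]\ge e^{-\eta}[u]$.

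Use the notation of the proof of Theorem 1, with $\delta<1$, and put $C_k=[w_k]$. These numbers are nonincreasing. Since $w(\cdot,b)\le w_n$, the assumed equality gives $C_n\ge e^{-\kappa b}C_0$. Let $\vartheta$ be the minimum of $s/s_0$ on $\{|x|=\rho\}$, so that $\vartheta\to1$ as $\delta\to0$. By (6) and (7),
$$\log\frac{C_k}{C_{k+1}}\ge\frac{C_k-C_{k+1}}{C_k}\ge\epsilon\vartheta\kappa-O(\epsilon^2).$$
Here $\kappa$ may be replaced by $\kappa+\eta$ as long as $C_k\ge e^{-\eta}C_0$. Let $k_0$ be the number of indices $k<n$ for which this is so. Summing over all $k<n$ gives
$$\kappa b\ge\vartheta(\kappa b+\eta k_0\epsilon)-O(\epsilon).$$
If $k_0<n$, then $\log(C_0/C_{k_0})>\eta$, and summing from $k_0$ gives
$$\kappa b\ge\eta+\vartheta\kappa(b-k_0\epsilon)-O(\epsilon).$$
Let $n\to\infty$ and then $\delta\to0$. The first inequality forces $k_0\epsilon\to0$, and the second then gives $\eta\le0$. This contradiction proves the claim.

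Thus $s_0|\nabla u|$ is harmonic for large $|x|$, where also $\nabla u\ne0$. Apply (5) with $s=s_0$, $h=u$ and $c=0$. Here $\nabla u=-(N-2)up$, so $A=-|p|\Pi$ and
$$\Pi\,\nabla^2u=-(N-2)u|p|^2\,\Pi .$$
Since $\nabla^2u$ is symmetric with trace zero, it equals $-(N-2)u(|p|^2I-Npp^{\top})$. Equivalently,
$$\nabla^2(s_0^2/2)=|\nabla s_0|^2I .$$
A Hessian which is everywhere a multiple of $I$ on a connected open set is constant. It follows that $s_0=|x-x_0|/r$ for some $x_0$ and all large $|x|$.

By analyticity, $u=(r/|x-x_0|)^{N-2}$ throughout the unbounded component $G_\infty$ of $G$. Since $u<1$ there, $G_\infty$ lies in $V=\{|x-x_0|>r\}$. Every point of $V\cap\partial G_\infty$ is irregular, because the limit of $u$ from $G_\infty$ is less than $1$. By Kellogg's theorem these points form a polar set, which cannot disconnect $V$. So $G_\infty$ is $V$ less a polar set, and $\partial V\subset\partial G_\infty\subset K$. $\square$

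## 6. Staying in a container.

From now on, $N\ge2$ and $D$ is a nonempty bounded open set. Let $\Gamma(\rho)=\rho^{2-N}$ if $N\ge3$, and $\Gamma(\rho)=-\log\rho$ if $N=2$. The *harmonic radius* $R=R_D(x)$ at $x\in D$ is defined by
$$\Gamma(R)=E_x\,\Gamma(|B_\tau-x|)$$
(cf. [4]). For a simply connected plane domain it is the conformal radius.

**Theorem 4:** For every $x\in D$ and $b\ge0$,
$$T(x,b)\ \ge\ T(x,0)+\frac{2bR}{N}\ \ge\ \frac{R^2+2bR}{N}.$$
The extreme terms are equal if $D$ is a ball centered at $x$. They are equal only if the component of $D$ containing $x$ is such a ball less a polar set.

The proof uses the following lemma.

**Lemma 4:** Suppose $D$ has smooth boundary, $x\in D$, and $\Delta\varphi=N$ in a neighborhood of $\overline D$. Then
$$E_x|\nabla\varphi(B_\tau)|\ge R_D(x).$$

**Proof:** We may take $D$ connected and $x=0$. Let $g$ be harmonic in $D$ with boundary values $\Gamma(|y|)$, so that $g(0)=\Gamma(R)$. Define $s$ on $\overline D\setminus\{0\}$ by
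$$\Gamma(s(y))=\Gamma(|y|)-g(y)+g(0).$$
This is possible because the Green function $\Gamma(|y|)-g(y)$ is nonnegative. The function $s$ satisfies (4), equals $R$ on $\partial D$, and is $|y|+O(|y|^N)$ near $0$.

Apply Lemma 3 with $h=\varphi-|y|^2/2$ and $c=R^N$. Since $s^{2-N}$ is harmonic, $\Psi-cs^{2-N}$ is subharmonic in $D\setminus\{0\}$. Near $0$,
$$|\Psi-cs^{2-N}|\le s|\nabla h|+cs^{1-N}\big||y|-s\big|=O(|y|).$$
So it extends to a subharmonic function on $D$ which vanishes at $0$. Its boundary values are $R|\nabla\varphi|-R^2$, and their mean under harmonic measure must be nonnegative. $\square$

**Proof of Theorem 4:** Let $D'$ be a smoothly bounded open set with $x\in D'$ and $\overline{D'}\subset D$, and let $\tau'$ be its exit time. For $b>0$ take $\epsilon=b/n$. The function $v_{k+1}-v_k$ is harmonic in $D$. By (3), and Lemma 4 with $\varphi=-Nv_k/2$,
$$v_{k+1}(x)-v_k(x)\ge\epsilon E_x|\nabla v_k(B_{\tau'})|-M\epsilon^2\ge\frac{2\epsilon}{N}R_{D'}(x)-M\epsilon^2 .$$
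Sum over $k<n$ and let $n\to\infty$. Then let $D'\uparrow D$, so that $\tau'\uparrow\tau$ and $R_{D'}(x)\to R$. This proves the first inequality.

The second follows from $NT(x,0)=E_x|B_\tau-x|^2$ and Jensen's inequality. Equality requires $|B_\tau-x|=R$ almost surely. In that case the bounded martingale $B_{t\wedge\tau}$ stays in the closed ball of radius $R$ about $x$, and $\tau$ is the exit time of the open ball. So the component of $x$ is that ball less a polar set. The ball itself is treated in Example 2. $\square$

## 7. Large amounts of fuel and the Faber–Krahn inequality.

Let $\lambda(D)$ be the first Dirichlet eigenvalue of $-\Delta$, and let $j$ be the first positive zero of the Bessel function $J_{N/2-1}$. The ball with the same eigenvalue as $D$ has radius $j/\sqrt{\lambda(D)}$. Let $r_D$ be the radius of the ball with the same volume.

Let $a(D)$ be the least Lipschitz constant, for Euclidean distance, of a solution of $\Delta\varphi=N$ in $D$. The least value is attained, by the Arzelà–Ascoli theorem. The main results of this section are the following.

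**Theorem 5:** For every $x\in D$,
$$\lim_{b\to\infty}\frac{T(x,b)}{b}=\frac2N\,a(D),\qquad\text{and}\qquad \frac{j}{\sqrt{\lambda(D)}}\le a(D)\le r_D .$$
If $D$ is connected, the lower bound for $a(D)$ is attained if and only if $D$ is a ball less a polar set.

**Theorem 6:** Let $Z$ be a bounded smooth vector field on $D$ with symmetric Jacobian and $\operatorname{div}Z=N$. Then
$$\sqrt{\lambda(D)}\ \ge\ \frac{j}{\sup_D|Z|}.$$
If $D$ is connected and equality holds, then $Z=x-x_0$ and $D$ is a ball centered at $x_0$ less a polar set.

For smooth domains, the infimum of $\sup|Z|$ over such fields, continuous up to the boundary, is the *analytic content* studied by Gustafsson and Khavinson [10]. They conjectured that it is at most $r_D$, and this was proved in [9] by optimal transport and partial balayage. The bound $a(D)\le r_D$ is essentially that theorem, and only its proof here is different. The new inequality is Theorem 6. For fields without the symmetry condition, the classical Cheeger-type argument gives the constant $N/2$ in place of $j$.

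Some facts about Bessel functions are needed. Let $j=j_1<j_2<\cdots$ be the positive zeros of $J_{N/2-1}$, and put $t_k=j_k^2/2$ and $F(t)=\prod_k(1-t/t_k)$. Then $F(\rho^2/2)$ is a constant multiple of $\rho^{1-N/2}J_{N/2-1}(\rho)$ ([16], §15.41), so $2tF''+NF'+F=0$. On $[0,t_1)$ define
$$\gamma(t)=-\frac{F'(t)}{F(t)}=\sum_k\frac1{t_k-t},\qquad \beta(t)=\frac1{F(t)^2}\int_t^{t_1}F^2\gamma' .$$
The integral is finite because $F^2\gamma'=F'^2-FF''$. Both functions are positive, and
$$N\gamma+2t(\gamma'-\gamma^2)=1,\qquad \beta'=2\gamma\beta-\gamma' .\tag{8}$$

**Lemma 5:** $\beta'\ge\beta^2$ on $[0,t_1)$.

**Proof:** Let $\mu=\gamma^2-\gamma'=F''/F$, which is positive by the series for $\gamma$. By (8),
$$\beta'-\beta^2=\mu-(\gamma-\beta)^2,\qquad -\big(F^2(\gamma-\beta)\big)'=2F^2\mu .$$
The Cauchy–Schwarz inequality, applied to the series, gives $\gamma\gamma''\ge2\gamma'^2$. Hence $\mu'=2\gamma\gamma'-\gamma''\le2\mu\gamma'/\gamma$, and
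$$-\big(F^2\sqrt\mu\big)'=F^2\sqrt\mu\Big(2\gamma-\frac{\mu'}{2\mu}\Big)\ge F^2\sqrt\mu\Big(\gamma+\frac\mu\gamma\Big)\ge2F^2\mu .$$
Both $F^2(\gamma-\beta)$ and $F^2\sqrt\mu$ tend to $0$ at $t_1$. Integrating from $t$ to $t_1$ gives $0\le\gamma-\beta\le\sqrt\mu$. $\square$

**Proof of Theorem 6:** Rescale so that $\sup|Z|=j$. The components of $Z$ are harmonic, so $\Delta|Z|^2=2|Z'|^2>0$. Thus $|Z|<j$ in $D$, and $t=|Z|^2/2$ takes its values in $[0,t_1)$.

Write $Z'=I+S$. The matrix $S$ is symmetric, has trace zero, and has divergence-free rows. Therefore $\nabla t=Z+SZ$ and $\operatorname{div}(SZ)=|S|^2$. Put
$$\xi=\gamma(t)Z+\beta(t)SZ .$$
Then
$$
\begin{aligned}
\operatorname{div}\xi&=N\gamma+\gamma'(2t+Z\cdot SZ)+\beta|S|^2+\beta'(Z\cdot SZ+|SZ|^2),\\
|\xi|^2&=2t\gamma^2+2\gamma\beta\,Z\cdot SZ+\beta^2|SZ|^2 .
\end{aligned}
$$
By (8) and Lemma 5,
$$\operatorname{div}\xi-|\xi|^2=1+\beta|S|^2+(\beta'-\beta^2)|SZ|^2\ge1+\beta|S|^2 .$$

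The remaining step is the classical one (cf. [14]). For $g\in C_c^\infty(D)$, expand $\int|\nabla g+g\xi|^2\ge0$ and integrate by parts to get
$$\int|\nabla g|^2\ge\int(1+\beta|S|^2)\,g^2.\tag{9}$$
Hence $\lambda(D)\ge1$.

By Fatou's lemma, (9) extends to $H^1_0(D)$. Suppose $D$ is connected and $\lambda(D)=1$. Taking $g$ to be the positive eigenfunction gives $S=0$. So $Z=x-x_0$, and $D$ lies in the ball of radius $j$ about $x_0$. Extended by zero, $g$ minimizes the Rayleigh quotient of that ball, so it is the ball's positive eigenfunction. Since $g\in H^1_0(D)$ vanishes quasi-everywhere off $D$, the rest of the ball is polar. $\square$

The next proof uses the contact-set argument which Cabré applies to a Neumann problem in [7], Section 3. Here it is applied to the value of a game in which fuel is bought at a fixed price and each intervention discounts the future.

**Lemma 6:** $a(D)\le r_D$.

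**Proof:** By exhaustion and the Arzelà–Ascoli theorem, we may assume that $\partial D$ is smooth. Fix $L>r_D$ and $0<\theta<1$. For $v\in C(\overline D)$, put
$$v^*(y)=\max_{z\in\overline D}\ \{v(z)-L|z-y|\}.$$
Map $v$ to the function with Laplacian $-N$ in $D$ and boundary values $\theta v^*$. This map is a contraction of the nonnegative functions in $C(\overline D)$. So there is a $v\ge0$ with
$$\Delta v=-N\ \text{ in }D,\qquad v=\theta v^*\ \text{ on }\partial D .$$

Suppose $v^*>0$ everywhere on $\partial D$. Then for each $y\in\partial D$ there is a $z$ with $v(z)>v(y)+L|z-y|$. So, for $|p|\le L$, the function $v(x)-p\cdot x$ attains its maximum inside $D$. At such a point $\nabla v=p$ and $\nabla^2v\le0$, and the inequality of arithmetic and geometric means gives $\det(-\nabla^2v)\le1$. By the area formula, the ball of radius $L$ has volume at most that of $D$. This contradicts $L>r_D$. Hence $v^*\le0$ at some boundary point, and therefore
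$$0\le v\le L\operatorname{diam}D .$$

Let $m$ be the maximum of $v(y)-v(x)-L|y-x|$ over $x,y\in\overline D$. For fixed $z$, the difference $v(\cdot+z)-v$ is harmonic in $D\cap(D-z)$. So $m$ is attained with $x$ or $y$ on $\partial D$. If $x\in\partial D$, then
$$m\le v^*(x)-v(x)=(1-\theta)v^*(x)\le(1-\theta)L\operatorname{diam}D .$$
If $y\in\partial D$, the triangle inequality gives
$$v^*(y)\le v(x)+L|y-x|+m=v(y)=\theta v^*(y).$$
Thus $v(y)=0$ and $m\le0$.

As $\theta\uparrow1$, a subsequence of the bounded functions $v$ converges locally uniformly in $D$. The limit has Laplacian $-N$ and is $L$-Lipschitz. So $a(D)\le L$. $\square$

**Proof of Theorem 5:** Apply Theorem 6 to $Z=\nabla\varphi$, where $\varphi$ attains $a(D)$. Together with Lemma 6, this gives the bounds on $a(D)$ and the necessity of the condition for equality. For a ball less a polar set, the two bounds coincide.

By (2), $\limsup T(x,b)/b\le2a(D)/N$. Let $\ell=\liminf T(x,b)/b$. It remains to show that $a(D)\le N\ell/2$.

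Fix $\epsilon>0$ and an integer $i_0$ with $i_0\epsilon>\operatorname{diam}D$, and put $\bar v_n=n^{-1}\sum_{k<n}v_k$. Given $y,z\in D$, let $i\le i_0$ be the least integer with $|y-z|<i\epsilon$. By Lemma 1,
$$
\begin{aligned}
\bar v_n(z)-\bar v_n(y)&\le\frac1n\sum_{k<n}\big(v_{k+i}(y)-v_k(y)\big)\le\frac in\,v_{n+i_0}(y)\\
&\le(|y-z|+\epsilon)\,\frac{T(x,(n+2i_0)\epsilon)}{n\epsilon}.
\end{aligned}
$$
Since $T(x,\cdot)$ is nondecreasing, the last fraction tends to $\ell$ along a subsequence. Along it, the functions $\bar v_n-\bar v_n(x)$ are uniformly bounded on $D$ and have Laplacian $-2$. Take a locally uniform subsequential limit as $n\to\infty$, and then another as $\epsilon\to0$. The result is an $\ell$-Lipschitz function on $D$ with Laplacian $-2$. Multiplying it by $-N/2$ completes the proof. $\square$

The outer terms in Theorem 5 give the Faber–Krahn inequality $\lambda(D)\ge j^2/r_D^2$. The comparison by volume is proved here only in the limit $b\to\infty$. We do not know whether the ball maximizes $\sup_xT(x,b)$ among sets of given volume for every finite $b$.

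## 8. Examples.

**Example 1.** Let $N\ge3$ and let $K$ be the sphere $\{|x|=r\}$. The function $\varphi=-(N-2)\log^+(|x|/r)$ has Lipschitz constant $L=(N-2)/r$ and satisfies $\Delta\varphi=-|\nabla\varphi|^2$ off $K$. By Lemma 2, $e^{\varphi(X_{t\wedge\tau_f})}$ is at least $e^{\varphi(x)-Lb}$ times an exponential martingale of mean one. It is at most $1$, and it tends to $0$ on $[\tau_f=\infty]$. Hence
$$w(x,b)\ge(r/|x|)^{N-2}e^{-(N-2)b/r}\qquad(|x|>r).$$
The same bound holds for any larger obstacle. For the sphere or the solid ball, Theorem 1 along a ray gives the opposite inequality. This recovers the formula of [11] and shows that Theorems 1 and 2(i) are sharp.

Now start at the center of the solid ball, with $b\ge r$. To avoid immediate failure, the gambler must jump to a point $y$ with $|y|>r$. The probability of failure is then at least
$$(r/|y|)^{N-2}e^{-(N-2)(b-|y|)/r}\ge e^{-(N-2)(b-r)/r}.$$
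So Theorem 2(ii) is sharp as well.

**Example 2.** Let $D$ be the ball of radius $R$ about $0$. Inequality (2) with $\varphi=|x|^2/2$ gives $T(0,b)\le(R^2+2bR)/N$, so equality holds throughout Theorem 4.

For an ellipsoid with semi-axes $\alpha_1,\dots,\alpha_N$, let $\alpha$ be their harmonic mean. As in [9], the field $Z_i=\alpha x_i/\alpha_i$ has divergence $N$ and length at most $\alpha$. Theorem 6 gives $\lambda\ge j^2/\alpha^2$. The Faber–Krahn inequality gives this only with the larger geometric mean in place of $\alpha$.

**Example 3.** In the examples of [11], the gambler pushes along the normal to the boundary. In general this is not good enough to achieve the comparisons above. Let $D$ be the unit square, for which $\lambda=2\pi^2$. By Theorem 5, a unit of fuel buys in the long run between $j/(\pi\sqrt2)=0.541\ldots$ and $1/\sqrt\pi=0.564\ldots$ units of time.

Under normal reflection, each coordinate is a Brownian motion reflected in $[0,1]$. Itô's formula for $(x-\tfrac12)^2$ shows that each uses fuel at long-run rate $1$. A unit of fuel then buys only half a unit of time, which is less than in the disc with the same eigenvalue.
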